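# Pairwise Calibration Is Hard for Three Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of reward functions is pairwise calibrated if it splits on each pair of responses in the same proportions as the annotators do. Halpern, Micha, Procaccia and Shapira showed that $O(1/\varepsilon)$ rewards suffice for calibration error $\varepsilon$, and that perfect calibration is NP-hard for unrestricted populations. This leaves open whether calibration is easy when some error is tolerated or when there are few viewpoints. We prove that it stays hard under both relaxations at once. Given pairwise preference fractions on $m$ responses, it is NP-hard to tell whether they come from *three* annotators or whether every ensemble, of *any* size, has error $\Omega(1/m)$. Under the gap exponential time hypothesis, reaching error $\varepsilon$ for three annotators therefore takes time $2^{\Omega(1/\varepsilon)}$. Neither parameter can be improved much. Two annotators can be calibrated perfectly in polynomial time, and any population can be calibrated to error $\varepsilon$ in time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}\operatorname{poly}(m)$.

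## 1 Introduction

Pluralistic alignment asks that an AI system reflect the disagreements among the people who give it feedback. A single reward function cannot do so, since it takes one side in every comparison. Halpern et al. [1] proposed learning a distribution over rewards that is *pairwise calibrated*: if a third of the annotators prefer one response to another, so should a third of the rewards. The criterion uses only vote counts and needs no record of who voted for what.

Small, approximately calibrated ensembles always exist. The proof in [1] samples the annotators' own rewards, however, and these are exactly what the vote counts hide. To build ensembles from the counts, that paper uses a stagewise heuristic. Its hardness theorem does not exclude a strong guarantee for such a method, because it concerns zero error and places no limit on the population.

One could reasonably hope for such a guarantee. Calibration is a convex problem, the learner need not recover the true annotators, and it may use many more rewards than there are viewpoints. We determine, up to a logarithmic factor in the exponent, how much these freedoms help in the worst case.

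**Our results.** Section 2 defines the computational problem. In Section 3.1 we show that a perfect fit by three annotators is NP-hard to distinguish from the absence of any good fit (Theorem 1). In particular, it is NP-complete to decide whether a weighted tournament is induced by three voters. Two annotators are easy (Proposition 2). Section 3.2 derives lower bounds on the cost of accuracy (Corollary 3) and gives a nearly matching algorithm with support $O(1/\varepsilon)$ (Theorem 4). Under the gap exponential time hypothesis, the best error that can be guaranteed in polynomial time thus lies between order $1/\log m$ and order $\log\log m/\log m$, whether there are three annotators or arbitrarily many.

**Related work.** The closest result is Theorem 1 of [1]. It reduces optimization over the linear ordering polytope to membership queries [2], which gives no control over the number of annotators behind a query. Aledo et al. [3] fit mixtures of rankings to arbitrary matrices and observe that this contains the NP-hard linear ordering problem. That observation does not cover inputs that admit a perfect fit. To our knowledge, hardness on such inputs was not known for any constant number of annotators.

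*Problems with three rankings.* Peters [4] and Madarasi [5] recently proved that Kemeny aggregation is NP-hard for three voters. There the three rankings are part of the input. Yannakakis [6] proved that it is NP-complete to decide whether a partial order is the intersection of three rankings. That problem specifies only the unanimous pairs, and work on majority dimension [7, 8] specifies only the winner of each pair. Our reduction must specify every vote count without knowing a solution, and must exclude mixtures of all sizes.

*Techniques.* We use McGarvey's cancellation of nearly opposite voters [9] and Gallai's forcing relation [10]. The gadgets are in the spirit of graph sandwich problems [11]. The algorithm combines greedy convex approximation [12] with the exhaustive sampling method of Arora, Karger and Karpinski [13]. Additive approximation schemes for ordering problems go back to [14, 15]; we prove a version whose error scales with the $L_2$ norm of the weights. The main contribution is the lower bound.

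## 2 Our Approach

**Notation.** As in the hardness theorem of [1], there is one context, a set $\mathcal Y$ of $m$ responses, and a base policy $\pi_0$ on $\mathcal Y$. Rewards are unrestricted and have no ties, so each is identified with a ranking. We write $u\prec v$ if $v$ is preferred to $u$. A *$k$-ensemble* $\mathbf r$ is a distribution supported on at most $k$ rankings. Let $\hat p^{\mathbf r}(u\prec v)$ be the probability it gives to $u\prec v$, and let $p^\star(u\prec v)$ be the fraction of annotators with that preference. Both are zero if $u=v$.

**Definition 1** (Pairwise calibration [1]). An ensemble $\mathbf r$ is $\varepsilon$-pairwise calibrated if
$$
\mathcal L(\mathbf r):=\mathbb E_{u,v\sim\pi_0}\Big[\big(\hat p^{\mathbf r}(u\prec v)-p^\star(u\prec v)\big)^2\Big]\le\varepsilon .
$$

**The computational problem.** An algorithm receives $\varepsilon$ and the exact rational values of $\pi_0$ and $p^\star$. It must list an $\varepsilon$-pairwise calibrated ensemble, of whatever size it likes. Our lower bounds use uniform $\pi_0$.

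**Complexity assumption.** For running time bounds we use the *gap exponential time hypothesis* (Gap-ETH) [16, 17]. It asserts that for some $\gamma,\lambda>0$, no randomized algorithm running in time $O(2^{\lambda n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\gamma n$ clauses.

## 3 Theoretical Guarantees

We consider two questions: (i) *How many viewpoints does it take to make calibration hard?* (ii) *How does the cost of calibration grow with its accuracy?*

### 3.1 Calibrating to Small Populations

**Theorem 1.** *There is a constant $\rho>0$ such that, given $p^\star$ on $m$ responses with values in $\{0,\frac13,\frac23,1\}$ and uniform $\pi_0$, it is NP-hard to distinguish the following cases:*

- *$p^\star$ is induced by three annotators;*
- *every ensemble $\mathbf r$, of any size, has $\mathcal L(\mathbf r)>\rho/m$.*

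*Under Gap-ETH, distinguishing them takes time $2^{\Omega(m)}$.*

The proof (Appendices A and B.1) reduces from 1-in-3 satisfiability. Two annotators hold almost opposite rankings, and the few pairs on which they agree encode an assignment. The third offsets those agreements, so the vote counts do not depend on the assignment.

The harder part is to control large ensembles, which might satisfy different clauses in different rankings. We show that in any perfectly calibrated ensemble, two thirds of the weight lies on rankings that *each* encode a full satisfying assignment. The argument for each clause involves only a bounded number of responses, which is why it tolerates error of order $1/m$.

The bound $2^{\Omega(m)}$ is tight. A ranking is a path from $\emptyset$ to $\mathcal Y$ in the subset lattice, and pairwise fractions are linear in the resulting flow, so perfect calibration is a linear program of size $2^{O(m)}$. The number three is also optimal, by classical results.

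**Proposition 2.** *If $p^\star$ is induced by a mixture of two rankings, a perfectly calibrated 2-ensemble can be found in polynomial time.*

*Proof.* If the weights differ, the heavier ranking is the majority relation, and the other is obtained by reversing the non-unanimous pairs. If they are equal, the unanimous pairs form a partial order that is the intersection of two rankings, and all other pairs have value $\frac12$. Any two rankings with this intersection are therefore calibrated. They can be found in polynomial time by transitively orienting the incomparability graph [18, 19]. ∎

### 3.2 The Cost of Accuracy

Duplicating responses turns Theorem 1 into lower bounds for much larger errors (Appendix B.2).

**Corollary 3.** *The following hold even if $p^\star$ is promised to be induced by three annotators.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees error $m^{-\eta}$, for any fixed $\eta>0$.*
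2. *Under Gap-ETH, no algorithm guarantees error $\varepsilon$ in time $2^{o(1/\varepsilon)}\operatorname{poly}(m)$, and no polynomial-time algorithm guarantees error $o(1/\log m)$.*

The next result shows that three annotators are almost as hard as any population.

**Theorem 4.** *Let $0<\varepsilon\le\frac12$. For every population and every $\pi_0$, a randomized algorithm finds an $\varepsilon$-pairwise calibrated $\lceil4/\varepsilon\rceil$-ensemble. Its expected running time is $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ times a polynomial in the input length.*

Like the heuristic of [1], the algorithm (Appendix B.3) adds one reward at a time, fitted to the current residual. To find that reward, it samples $O(1/\varepsilon)$ responses, tries all their orders, and places the remaining responses by linear programming. Taking $\varepsilon=\log\log m/\log m$ gives polynomial time.

## 4 Discussion

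Our results separate the size of a calibrated ensemble from the cost of finding it. On the hard instances three rewards suffice, yet no efficient method can find a good ensemble of any size.

First, this is a worst-case statement, and it is consistent with the good empirical performance reported in [1]. It shows that a polynomial convergence guarantee needs assumptions on the structure of the rewards or the data. A bound on the number of viewpoints is not enough.

Second, a factor $\log(1/\varepsilon)$ remains between the exponents of Corollary 3 and Theorem 4. We do not know whether it can be removed.

Finally, the reduction uses the difference between unanimous and two-to-one votes. It does not determine the complexity of recognizing three-voter tournaments when only the majority direction is given.

## References

[1] D. Halpern, E. Micha, A. D. Procaccia, I. Shapira. Pairwise calibrated rewards for pluralistic alignment. arXiv:2506.06298, 2025.

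[2] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[3] J. A. Aledo, C. Domínguez, J. de D. Jaime-Alcántara, M. Landete. Uncovering latent consensus in heterogeneous populations: The mixture linear ordering problem. arXiv:2605.14596, 2026.

[4] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[5] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[6] M. Yannakakis. The complexity of the partial order dimension problem. *SIAM J. Algebraic Discrete Methods*, 1982.

[7] G. Bachmeier et al. $k$-majority digraphs and the hardness of voting with a constant number of voters. *JCSS*, 2019.

[8] L. Chindelevitch, A. Harutyunyan. Tournaments determined by three and five voters. arXiv:2607.26690, 2026.

[9] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

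[10] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 1967.

[11] M. C. Golumbic, H. Kaplan, R. Shamir. Graph sandwich problems. *J. Algorithms*, 1995.

[12] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.

[13] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.

[14] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.

[15] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

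[18] B. Dushnik, E. W. Miller. Partially ordered sets. *Amer. J. Math.*, 1941.

[19] A. Pnueli, A. Lempel, S. Even. Transitive orientation of graphs and identification of permutation graphs. *Canad. J. Math.*, 1971.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[21] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[22] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

## A The Construction Behind Theorem 1

**The source problem.** A *1-in-3 instance* has $n$ clauses, each an ordered triple of Boolean variables, with repetition allowed. A clause is satisfied if its three values sum to one. We use the following standard fact.

**Fact.** *There are constants $\Delta$ and $\gamma>0$ such that, for instances in which each variable occurs between $1$ and $\Delta$ times, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\gamma n$ clauses. Under Gap-ETH this takes time $2^{\Omega(n)}$.*

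For 3-CNF formulas, this follows from the PCP theorem [20], or from Gap-ETH, together with the linear-size degree reduction of [21]. To pass to 1-in-3 clauses (cf. [22]), give each variable $w$ new variables $\bar w,f,f'$ and the clauses $(f,f,f')$ and $(w,\bar w,f)$. These force $\bar w=1-w$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
$$(\bar\ell_1,e_1,e_2),\qquad(e_2,\ell_2,e_3),\qquad(e_3,e_4,\bar\ell_3)$$
with new variables $e_i$. These can all be satisfied exactly when some $\ell_i$ is true. Since occurrences are bounded, the size and the gap change by constant factors.

**Anchors and movers.** Fix a 1-in-3 instance. The *core* responses are *anchors* and *movers*. Each anchor is *low* or *high*. The anchors are the vertices of a graph $G$ whose edges join low anchors to high ones.

Each mover $c$ *owns* a nonempty set $H(c)$ of high anchors and a nonempty set $L(c)$ of low anchors. Its *block* is $B(c)=\{c\}\cup H(c)\cup L(c)$. An unowned anchor is a block by itself. The components of $G$ are stars, called *hubs*, and paths, called *fences*.

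**Hubs.** Each clause $(w_1,w_2,w_3)$ gives eight *signed clauses* $((w_1,\omega_1),(w_2,\omega_2),(w_3,\omega_3))$, where $\omega_i\in\{+,-\}$. For each signed clause and each position $i$, create one *input* mover and two *output* movers. They *belong* to the signed variable $(w_i,\omega_i)$. Each signed clause has two hubs:

- a low center with six high leaves, each leaf forming $H(c)$ for one of its six outputs $c$;
- a high center with three low leaves, each leaf forming $L(c)$ for one of its three inputs $c$.

**Fences.** Fix a variable $w$. The two signed variables $(w,+)$ and $(w,-)$ each have $D$ inputs and $2D$ outputs, where $D$ is four times the number of occurrences of $w$. The fence of $w$ is a path $z_{-R},\dots,z_R$ with $R=30D+20$. The anchor $z_i$ is high if $i$ is even, and is drawn at the point $(i,(-1)^i)$.

A mover obtains anchors on the fence by being assigned a *slot*, which is a point of one of four kinds.

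| Slot at $i$ | Point | Anchors owned |
|---|---|---|
| narrow down ($i$ even) | $(i,-1/2)$ | $H(c)=\{z_i\}$ |
| wide down ($i$ even) | $(i,-3/2)$ | $H(c)=\{z_{i-2},z_i,z_{i+2}\}$ |
| narrow up ($i$ odd) | $(i,1/2)$ | $L(c)=\{z_i\}$ |
| wide up ($i$ odd) | $(i,3/2)$ | $L(c)=\{z_{i-2},z_i,z_{i+2}\}$ |

Call the inputs of $(w,-)$ $d_1,\dots,d_D$ and its outputs $d_{D+1},\dots,d_{3D}$. Add further movers $g_0,\dots,g_{3D}$ belonging to $(w,-)$, called *links*. The link $g_D$ is the *root* of $(w,-)$. Assign slots as follows.

| Mover | Up slot | Down slot |
|---|---|---|
| link $g_j$ | at $10j+5$, wide iff $j\le D$ | at $10j+14$, wide iff $j\ge D$ |
| input $d_j$ | none | at $10j+6$, narrow |
| output $d_j$ | at $10j+3$, narrow | none |

Do the same for $(w,+)$, with its own links and root, and with all slot positions negated. By inspection, the blocks are disjoint, no block contains an edge of $G$, no anchor is isolated, and $z_{\pm R}$ are unowned.

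For $\omega\in\{+,-\}$, let $\prec_\omega$ order points $(x,y)$ by the *score* $y+\omega x$. The two orders agree on a pair when its vertical distance exceeds its horizontal distance, and disagree when it is smaller. Thus they agree on two fence anchors exactly when these are adjacent. They agree on a slot and an anchor exactly when the first table lists that anchor for that slot.

**The preference fractions.** List the blocks as $B_1,\dots,B_N$. Add *rulers* $r_1,\dots,r_N$ and *poles* $a_1,\dots,a_n,b_1,\dots,b_n$. This completes $\mathcal Y$, and $m=\Theta(n)$.

A *state* $\xi$ declares each mover up or down. It defines a partial order $P_\xi$ on $\mathcal Y$. On the core, its relations are:

- $l<h$ for each edge of $G$ with low end $l$ and high end $h$;
- $c<h$ for each down mover $c$ and each $h\in H(c)$;
- $l<c$ for each up mover $c$ and each $l\in L(c)$.

This relation is transitive, since no core response has both a smaller and a larger one. Above the entire core, $P_\xi$ has the chain
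$$b_1<\dots<b_n<a_1<\dots<a_n<r_1<\dots<r_N.$$
The state also defines a ranking $\tau_\xi$, listed from bottom to top as
$$a_1,\dots,a_n,\ r_1,B_1,\ r_2,B_2,\ \dots,\ r_N,B_N,\ b_1,\dots,b_n .$$
The block $B(c)$ is listed as $c,H(c),L(c)$ if $c$ is up, and as $H(c),L(c),c$ if $c$ is down. The orders within $H(c)$ and $L(c)$ are fixed.

For $u\ne v$, let $\kappa_\xi(u,v)$ be $2$ if $u<v$ in $P_\xi$, $0$ if $v<u$, and $1$ otherwise. Define
$$
p^\star(u\prec v)=\tfrac13\big(\kappa_\xi(u,v)+\mathbf 1[u\prec v\text{ in }\tau_\xi]\big). \tag{1}
$$
*This does not depend on $\xi$.* Switching $c$ from up to down affects only the pairs $\{c,z\}$ with $z\in H(c)\cup L(c)$. For each of these it raises $\kappa_\xi(c,z)$ by one and lowers the indicator by one. Hence $p^\star$ can be computed in polynomial time from any state.

## B Deferred Proofs

### B.1 Proof of Hardness (Theorem 1)

#### Satisfiable instances

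Given a satisfying assignment, let $\xi$ declare a mover down exactly when its variable is true. By (1), it suffices to write $P_\xi$ as the intersection of two rankings. These and $\tau_\xi$ are then the three annotators.

Each connected component of the core of $P_\xi$ is a fence or a hub with some movers attached. It suffices to treat each separately. We can then concatenate the components in opposite orders in the two rankings and put the chain on top of both.

For a fence, place each attached mover at the slot given by its state, and use $\prec_+$ and $\prec_-$. The occupied slots are all up or all down. Any two have vertical distance at most $1$ and horizontal distance at least $2$, so the two orders disagree on every pair of movers. The other pairs were checked in Appendix A.

An output hub has exactly two attached movers $c,c'$, because its clause has exactly one true position. Call its center $o$, and number the leaves so that $c$ owns $h_1$ and $c'$ owns $h_6$. Use
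$$
c\prec o\prec h_1\prec\dots\prec h_5\prec c'\prec h_6,
\qquad
c'\prec o\prec h_6\prec\dots\prec h_2\prec c\prec h_1 .
$$
An input hub also has exactly two attached movers, one for each false position. Use the same rankings with three leaves, both reversed.

#### Exact calibration near one clause

A ranking gives a fence *orientation* $\omega$ if it orders its anchors as $\prec_\omega$ does. In that case a mover *occupies* a slot if it compares with every anchor of the fence as the slot does under $\prec_\omega$.

Every ranking defines an assignment $Z$. Set $Z_w=1$ if the fence of $w$ has some orientation $\omega$ and the root of $(w,\omega)$ occupies its down slot. Otherwise set $Z_w=0$.

For a clause $C$ and $i\in[n]$, let $S_{C,i}$ consist of:

- the fences of the variables of $C$, and all movers belonging to these variables with either sign;
- every hub in which one of these movers owns a leaf;
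- the ruler $r_j$ of every block $B_j$ that meets the above, and the poles $a=a_i$ and $b=b_i$.

Its size is bounded in terms of $\Delta$. The order on $S_{C,i}$ determines whether $Z$ satisfies $C$.

In Lemmas 1–5, $\mu$ is a distribution over rankings of $S_{C,i}$ whose pairwise fractions equal $p^\star$, and all responses mentioned lie in $S_{C,i}$. Let $\nu$ be $\mu$ conditioned on the event $b\prec a$, which has probability $\frac23$.

**Lemma 1.**

1. *$\nu(l\prec h)=1$ for every edge with low end $l$ and high end $h$.*
2. *$\nu(u\prec v)=\frac12$ if $u,v$ are distinct nonadjacent anchors, or if $u$ is a mover and $v$ is a core response outside $B(u)$.*
3. *Every mover $c$ has a number $t_c\in[0,1]$ such that $\nu(c\prec h)=(1+t_c)/2$ for all $h\in H(c)$ and $\nu(c\prec l)=t_c/2$ for all $l\in L(c)$.*

*Proof.* Let $u\in B_{j'}$ and $v\in B_j$ with $j'<j$. By (1), the relations $a\prec r_j$, $v\prec b$ and $u\prec r_j$ hold $\mu$-almost surely. So $r_j\prec v$ implies $a\prec b$. Both events have probability $\frac13$, so they coincide. It follows that $u\prec r_j\prec v$ whenever $a\prec b$. Subtracting this contribution from (1) gives $\nu(u\prec v)=\kappa_\xi(u,v)/2$. This proves part 1, and part 2 for pairs in different blocks.

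Next let $l,l'\in L(c)$ be distinct. They are interior vertices of a fence, so $l$ has a neighbor $h$ that is not adjacent to $l'$. Since $h\notin B(c)$, we have $\nu(l\prec l')\ge\nu(h\prec l')=\frac12$. Exchanging $l$ and $l'$ gives equality. Pairs within $H(c)$ are symmetric.

Finally let $h\in H(c)$ and $l\in L(c)$. From $\mu(h\prec l)=\frac23$ we get $\nu(h\prec l)\ge\frac12$. Any neighbor $l'$ of $h$ is a low anchor outside $B(c)$, so $\nu(h\prec l)\le\nu(l'\prec l)=\frac12$. This completes part 2.

The events $c\prec h$, $h\prec l$ and $l\prec c$ each have $\mu$-probability $\frac23$, and no ranking satisfies all three. So exactly two hold almost surely. Taking expectations under $\nu$ gives $\nu(c\prec h)=\frac12+\nu(c\prec l)$ for all such $h,l$, which is part 3. ∎

From now until the end of Lemma 5, probabilities refer to $\nu$ and null events are ignored. Say that $u$ is *inside* the edge $lh$ if $l\prec u\prec h$. For $u\notin\{l,h\}$ this has probability $\nu(u\prec h)-\nu(u\prec l)$. Lemma 1 therefore gives two rules.

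- **(A)** An anchor is never inside an edge unless it is adjacent to one of its ends.
- **(M)** A mover $c$ is inside an edge with probability $t_c/2$ if the edge meets $H(c)$, with probability $(1-t_c)/2$ if it meets $L(c)$, and never otherwise.

**Lemma 2.** *Every fence has an orientation, which is $+$ or $-$ with probability $\frac12$ each.*

*Proof.* For $j\ge i+3$, rule (A) shows that $z_j$ is not inside $z_iz_{i+1}$ and $z_i$ is not inside $z_{j-1}z_j$. Hence
$$\mathbf 1[z_i\prec z_j]=\mathbf 1[z_{i+1}\prec z_j]=\mathbf 1[z_i\prec z_{j-1}].$$
Starting from $(-R,R)$, all indicators $\mathbf 1[z_i\prec z_j]$ with $j\ge i+2$ are therefore equal. Their common value has mean $\frac12$. Together with the edges, the value $1$ gives $\prec_+$ and the value $0$ gives $\prec_-$. ∎

**Lemma 3.** *Condition on either orientation of the fence of a mover $c$. Then $c$ occupies its down slot, if it has one, with probability $t_c$. It occupies its up slot, if it has one, with probability $1-t_c$. Otherwise it is outside the fence, that is, below all its anchors or above all of them.*

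*Proof.* The fence is connected, so a mover that is not outside it is inside some edge. By (M), this edge meets $H(c)$ or $L(c)$.

We analyze the event $E$ that $c$ is inside a fence edge meeting $H(c)$. The case of $L(c)$ follows by reversing the ranking and applying $(x,y)\mapsto(1-x,-y)$. This exchanges low with high, up with down, and $t_c$ with $1-t_c$.

Shift indices so that the down slot is at $0$. Then $H(c)=\{z_j: j\text{ even},\ |j|\le\beta\}$ with $\beta\in\{0,2\}$. We describe the position of $c$ by the gap between anchor scores in which it lies. In orientation $+$, for even $j$,
$$
z_{j-1}z_j\text{ spans }[j-2,j+1],\qquad z_jz_{j+1}\text{ spans }[j,j+1].
$$
So the edges meeting $H(c)$ cover $[-\beta-2,\beta+1]$. The edges at $z_{-\beta-2}$ and $z_{\beta+2}$ avoid $B(c)$, and they cover $[-\beta-4,-\beta-1]$ and $[\beta,\beta+3]$. By (M), on $E$ the mover lies in the window $(-\beta-1,\beta)$. By reflection, the same holds in orientation $-$.

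Put $e_+=z_{-\beta-1}z_{-\beta}$ and $e_-=z_\beta z_{\beta+1}$. In orientation $\omega$, the edge $e_\omega$ spans $[-\beta-2,-\beta+1]$. In the other orientation it spans $[\beta,\beta+1]$, which misses the window. So (M) and Lemma 2 give
$$
\nu(c\text{ is inside }e_\omega\mid\text{orientation }\omega)=t_c. \tag{2}
$$
If $\beta=0$, the window is the single gap $(-1,0)$. It lies within the span of $e_\omega$ and contains the slot's score $-\frac12$, so we are done.

If $\beta=2$, then $c$ is a link and has both slots. Let $E'$ be the event that it is inside an edge meeting $L(c)$. The ends of edges meeting $H(c)$ and the ends of edges meeting $L(c)$ form two ranges of indices at distance at least three, so $E$ and $E'$ are disjoint. By (2) and its counterpart for the up slot, their conditional probabilities are at least $t_c$ and $1-t_c$. Both bounds are therefore equalities.

Consequently, on $E$ and in orientation $\omega$, the mover is inside $e_\omega$ and lies in $(-3,-1)$. The edge $z_{-2\omega}z_{-\omega}$ spans $[-2,-1]$ in orientation $\omega$ and $[0,3]$ in the other. It thus contains $c$ only in orientation $\omega$, and by (M) it does so with conditional probability $t_c$. So on $E$ the mover lies in the gap $(-2,-1)$, which contains the slot's score $-\frac32$. ∎

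Let $X_c=1$ if $c$ occupies its down slot or is an output lying outside its fence. Let $X_c=0$ otherwise. By Lemma 3, links are never outside, and for every mover and either orientation of its fence,
$$
\mathbb E[X_c\mid\text{orientation }\omega]=t_c. \tag{3}
$$

**Lemma 4.** *Let $d$, $g$ and $d'$ be an input, the root and an output of $(w,\omega)$. Whenever the fence of $w$ has orientation $\omega$, we have $X_d\le X_g\le X_{d'}$.*

*Proof.* By reflection, assume $\omega=-$. It suffices to prove $X_c\le X_{c'}$ in orientation $-$ when $(c,c')$ is one of
$$
(g_{j-1},g_j)\ \ (1\le j\le3D),\qquad (d_j,g_j)\ \ (j\le D),\qquad (g_{j-1},d_j)\ \ (j>D).
$$
Let $W$ be the event that $X_c=1$ and $X_{c'}=0$. On $W$, the mover $c$ occupies its down slot and $c'$ its up slot.

Slots have half-integer scores, and every integer between two such scores is the score of an anchor. So movers occupying slots with different scores are ordered as those slots are.

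For each listed pair, the up slot of $c'$ is at horizontal distance $1$ from the down slot of $c$. It is higher by $2$, because exactly one of them is wide. Hence on $W$ we have $c\prec c'$ in both orientations. In any other combination of occupied slots, $c$ is at least $8$ to the left of $c'$, so $c\prec c'$ exactly in orientation $+$.

If $c$ is a link, it follows that
$$
\mathbf 1[c\prec c']=\mathbf 1[z_{-R}\prec c']+\mathbf 1[W\text{ and orientation }-].
$$
This also holds when $c'$ is outside the fence, since $c'$ then compares in the same way with $c$ and $z_{-R}$. If $c$ is an input, then $c'$ is a link, and likewise
$$
\mathbf 1[c\prec c']=\mathbf 1[c\prec z_R]+\mathbf 1[W\text{ and orientation }-].
$$
In each identity, the first two indicators have mean $\frac12$ by Lemma 1. So the last has mean zero. ∎

**Lemma 5.** *With $\nu$-probability one, $Z$ satisfies $C$.*

*Proof.* Write $C=(w_1,w_2,w_3)$ and fix one of its signed clauses. Let $t_1,t_2,t_3$ be the values $t_g$ of the roots $g$ in its three positions.

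Let its output hub have center $o$, and let output $c$ own the leaf $h_c$. By (M), the event $A_c=\{o\prec c\prec h_c\}$ has probability $t_c/2$. On $A_c$, the mover $c$ is inside no other edge of the hub, so $h_c$ is the top leaf. The six events $A_c$ are therefore disjoint, and $\sum_c t_c\le2$.

In the same way, the input hub gives $\sum_d(1-t_d)\le2$ over the three inputs. By Lemma 4 and (3),
$$
1\le\sum_{\text{inputs }d}t_d\le t_1+t_2+t_3\le\frac12\sum_{\text{outputs }c}t_c\le1. \tag{4}
$$
So equality holds throughout. This has two consequences.

First, every output $c$ has the same value of $t$ as its root $g$. By Lemma 4 and (3), $X_c=X_g$ whenever the orientation of their fence equals their sign.

Second, some $A_c$ always occurs, and we claim that then $X_c=1$. Otherwise $c$ occupies its up slot, so it is inside a fence edge $lh$ as well as inside $oh_c$. Then either $o\prec l\prec h_c$ or $l\prec o\prec h$, and both contradict (A).

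These conclusions hold for all eight signed clauses. Given a ranking, apply them to the signed clause whose signs are the orientations of its three fences. One of its roots has $X_g=1$, so
$$Z_{w_1}+Z_{w_2}+Z_{w_3}\ge1 .$$
By Lemma 2 and (3), $\mathbb E Z_w$ is the average of $t$ over the two roots of $w$. Applying (4) to the sign patterns $(+,+,+)$ and $(-,-,-)$ shows that the displayed sum has mean one. Hence it always equals one. ∎

#### Approximate calibration

Now let $\mu$ be any ensemble on $\mathcal Y$. Write $\delta_{uv}=\mu(u\prec v)-p^\star(u\prec v)$. Let $F_{C,i}$ be the event that $b_i\prec a_i$ and $Z$ violates $C$. We claim that for some $\Lambda$ depending only on $\Delta$,
$$
\mu(F_{C,i})\le\Lambda\sum_{u,v\in S_{C,i}}|\delta_{uv}|. \tag{5}
$$

Both sides depend only on the induced distribution over rankings of $S_{C,i}$. The hyperplanes $\delta_{uv}=0$ cut the simplex of such distributions into finitely many polytopes, on each of which both sides are affine. So it suffices to satisfy (5) at their finitely many vertices. At a vertex where the sum vanishes, the left side vanishes by Lemma 5. Hence some finite $\Lambda$ works.

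The size of $S_{C,i}$ is bounded and $p^\star$ takes four values. Up to relabeling, there are thus finitely many possibilities for the set, its preference fractions and the event. One $\Lambda$ therefore works for all instances, which proves (5).

Put $T=\sum_{u,v}\delta_{uv}^2=m^2\mathcal L(\mu)$. A response other than a pole lies in $S_{C,i}$ for only $O(1)$ clauses $C$, and a pole does so for only one index $i$. So every pair lies in $O(n)$ of the $n^2$ sets $S_{C,i}$. Averaging (5) and applying Cauchy–Schwarz gives
$$
\frac1{n^2}\sum_{C,i}\mu(F_{C,i})=O\big(\sqrt{T/n}\big).
$$
On the other hand, $Z$ is a single assignment determined by the ranking. If every assignment violates at least $\gamma n$ clauses, the same average is at least
$$
\frac\gamma n\sum_i\mu(b_i\prec a_i)\ge\gamma\Big(\frac23-\sqrt{T/n}\Big).
$$
Together these give $T=\Omega(n)$. Since $m=\Theta(n)$, we get $\mathcal L(\mu)>\rho/m$ for a constant $\rho>0$, which we may take rational. Both assertions of the theorem now follow from the Fact in Appendix A. ∎

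### B.2 Proof of Time Lower Bounds (Corollary 3)

Take an instance of Theorem 1 and replace each response by $K$ copies, giving $M=Km$ responses. Copies of different responses inherit their preference fraction. Copies of the same response are ordered unanimously. If the original instance is induced by three annotators, so is the new one.

Conversely, given an ensemble on the copies, restrict it to one independently and uniformly chosen copy of each response. Each pairwise fraction of the resulting ensemble is an average over pairs of copies. By Jensen's inequality, its error is no larger. So in the second case of Theorem 1, every ensemble on the copies still has error above $\rho/m$.

An algorithm guaranteeing error at most $\rho/m$ on the copies therefore distinguishes the two cases: run it for its allotted time and compute the error of its output.

For part 1, take $K=m^{\lceil2/\eta\rceil}$, so that $M^{-\eta}\le\rho/m$ for large $m$.

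For the first claim of part 2, take $K=1$ and $\varepsilon=\rho/m$, which would give time $2^{o(m)}$. For the second, take $K=\lceil2^{\lambda m}\rceil$ with $\lambda>0$ fixed. An error of $o(1/\log M)$ is below $\rho/m$ for large $m$, and polynomial time in $M$ is $2^{O(\lambda m)}$. For small enough $\lambda$, this contradicts Theorem 1. ∎

### B.3 Proof of the Algorithmic Guarantee (Theorem 4)

For matrices indexed by $\mathcal Y$, let $\langle A,B\rangle=\mathbb E_{u,v\sim\pi_0}[A(u,v)B(u,v)]$, with norm $\|\cdot\|$. For a ranking $\sigma$, let $M_\sigma(u,v)=\mathbf 1[v\prec u\text{ in }\sigma]$.

**Lemma 6.** *Given a skew-symmetric $A$ and an integer $s\ge1$, one can compute a random ranking $\sigma$ with*
$$
\mathbb E\langle A,M_\sigma\rangle\ge\max_{\sigma'}\langle A,M_{\sigma'}\rangle-8\|A\|/\sqrt s ,
$$
*in time $s!$ times a polynomial in $s$ and the input length.*

*Proof.* Sample $v_1,\dots,v_s$ independently from $\pi_0$. For $I\subseteq\mathcal Y$, put
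$$
f_u(I)=\mathbb E_v\big[A(u,v)\mathbf 1[v\in I]\big],\qquad
\hat f_u(I)=\frac1s\sum_{i=1}^sA(u,v_i)\mathbf 1[v_i\in I].
$$
For every ordering $w_1,\dots,w_\ell$ of the distinct sampled responses, set $\phi_{uj}=\hat f_u(\{w_1,\dots,w_j\})$ for $0\le j\le\ell$. Solve the following linear program. Its variables are a number $e_u$ and a probability vector $(x_{uj})_{j=0}^\ell$ for each response $u$.
$$
\text{Maximize }\ \mathbb E_u\Big[\sum_jx_{uj}\phi_{uj}-e_u\Big]
\quad\text{subject to}\quad
\mathbb E_v\Big[A(u,v)\sum_{i<j}x_{vi}\Big]\ge\phi_{uj}-e_u\ \text{ for all }u,j .
$$
Keep the best solution over all orderings.

*Rounding.* Put each $u$ independently into a bucket $J_u$ drawn from $x_u$. Since $A(u,u)=0$, the constraints imply that the expectation of $\mathbb E_{u,v}[A(u,v)\mathbf 1[J_v<J_u]]$ is at least the value of the program. The method of conditional expectations finds buckets that achieve at least this expectation.

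Rank the buckets in increasing order. Within each, use an arbitrary order or its reverse, whichever contributes nonnegatively. One of them does, by skew-symmetry. The resulting $\sigma$ has $\langle A,M_\sigma\rangle$ at least the value of the program.

*The value of the program.* Fix an optimal ranking $\sigma^*$, and let $\theta_u=\max_I|\hat f_u(I)-f_u(I)|$, where $I$ ranges over the initial segments of $\sigma^*$. Consider the ordering of the sample given by $\sigma^*$. Assign each $u$ to the bucket $j(u)=|\{j:w_j\prec u\}|$, and set $e_u=\theta_u$.

The buckets below $j$ form the initial segment ending at $w_j$, which is empty for $j=0$. So this solution is feasible. Moreover, $\phi_{u,j(u)}=\hat f_u(\{v:v\prec u\})$. Its value is therefore at least $\langle A,M_{\sigma^*}\rangle-2\,\mathbb E_u\theta_u$.

By symmetrization with independent uniform signs $\zeta_i$,
$$
\mathbb E\,\theta_u\le\frac2s\,\mathbb E\max_I\Big|\sum_i\zeta_iA(u,v_i)\mathbf 1[v_i\in I]\Big|
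\le\frac4s\,\mathbb E\Big(\sum_iA(u,v_i)^2\Big)^{1/2}.
$$
The second step is Doob's $L_2$ maximal inequality, applied after conditioning on the sample and sorting it by $\sigma^*$. Averaging over $u$ and using Jensen's inequality gives $\mathbb E\,\mathbb E_u\theta_u\le4\|A\|/\sqrt s$. ∎

Let $Q(u,v)=p^\star(v\prec u)$, $\delta=\sqrt\varepsilon/2$ and $s=\lceil1024/\varepsilon\rceil$. Having chosen rankings $\sigma_1,\dots,\sigma_j$, form the residual
$$A_j=\sum_{i\le j}(Q-M_{\sigma_i}),$$
which is skew-symmetric. Run Lemma 6 on $A_j$ until it returns a ranking $\sigma_{j+1}$ with
$$
\langle A_j,Q-M_{\sigma_{j+1}}\rangle\le\delta\|A_j\|. \tag{6}
$$
The matrix $Q$ is a convex combination of matrices $M_\sigma$, so $\max_\sigma\langle A_j,M_\sigma\rangle\ge\langle A_j,Q\rangle$. Since $16/\sqrt s\le\delta$, Markov's inequality shows that each attempt satisfies (6) with probability at least $\frac12$.

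From (6) and $\|Q-M_\sigma\|\le1$,
$$
\|A_{j+1}\|^2\le\|A_j\|^2+2\delta\|A_j\|+1\le(\|A_j\|+\delta)^2+1 .
$$
Induction from $A_0=0$ gives $\|A_j\|\le\delta j+\sqrt j$. For $k=\lceil4/\varepsilon\rceil$, the uniform ensemble on $\sigma_1,\dots,\sigma_k$ thus has error
$$
\|A_k/k\|^2\le\big(\delta+1/\sqrt k\big)^2\le\varepsilon .
$$
The expected number of calls to Lemma 6 is at most $2k$, and $s!=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. ∎
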